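# Optimal Incentives for Markov Decision Processes Are Debt Contracts and Can Be Learned Without Learning the Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentive design for a Markov decision process (MDP), a leader offers nonnegative side payments to a follower who plans with entropy regularization. Gradient methods find stationary points of the leader's objective. We characterize and learn the global optimum when the leader is charged for the payments it makes and may condition them on the history. First, we prove that a debt contract with one scalar of memory is optimal. The leader's rewards pay down a notional debt, and the debt is rescheduled after each random transition so that chance never changes the expected unpaid balance. At the optimum, that expected balance equals the follower's temperature. We also show that every stationary point of the leader's objective is globally optimal. Next, we learn an $\epsilon$-optimal contract from $\tilde O(H^8|S|\epsilon^{-3/2}+H^4\epsilon^{-5/2})$ trajectories, where $H$ is the horizon and $S$ is the state space. The follower's reward and temperature are unknown and unrestricted, and the bound depends neither on them nor on the number of actions. Finally, we show that linear dependence on $|S|$ is necessary, and that estimating the follower's reward requires polynomially many trajectories in the number of actions.

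## 1 Introduction

A leader who cannot act in a system can still influence it by paying the agent who does. When that agent, the follower, solves an MDP, the right payments depend on a reward function that the leader seldom knows. Ma, Han, Hemida, Kamhoua and Fu (hereafter Ma et al.) observed that the leader's gradient can be estimated from trajectories alone. The leader can therefore improve its payments without estimating the follower's reward.

Their guarantee is local, it requires the follower's temperature, and their method carries one variable for each state-action pair that may be paid. It also leaves open whether bypassing the reward saves any data. This leads to the following question: *Can a leader learn a globally optimal incentive from far fewer interactions than it would need to learn the follower's reward?*

We show that it can, and that the saving is unbounded. As in Ma et al., payments are nonnegative, the follower uses a softmax policy, and the leader knows the dynamics. Our formulation differs from theirs in two ways. Payments may depend on the history, so our benchmark includes all state-action payments. The leader is also charged for what it pays, rather than for a function of the posted payments such as $\|x\|_1$. We prove that our sample bound is impossible under the latter cost.

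**Related work** Environment design for MDPs goes back to Zhang & Parkes (2008). Gradient methods for regularized followers converge to stationary points (Chen et al., 2022; Thoma et al., 2024; Ma et al.). Kusaka et al. (2026) treat an unknown follower by first recovering its reward. For followers without regularization, Scheid et al. (2024) and Helou (2026) learn payments by a separate binary search for every action.

Chen et al. (2023) and Zhang (2026) learn to commit to a policy against a softmax follower. Zhang allows an unknown temperature for a myopic follower, at a cost polynomial in the inverse temperature when the number of follower actions is fixed. For one-shot hidden-action contracts, Zhu et al. (2023) obtain bounds that are free of the number of actions but exponential in the number of outcomes.

The one-stage case of our structural results is known in other terms. Debt is optimal in the moral hazard models of Innes (1990) and of Hébert (2018). The latter uses a relative-entropy effort cost and is the closest to ours. In logit pricing, stationary prices are globally optimal and form a one-parameter family (Morrow & Skerlos, 2010), with a clipped markup under price bounds (Zhang et al., 2026). A deterministic MDP reduces to one stage by treating paths as actions. Random transitions prevent this reduction, because the follower no longer controls the distribution of paths.

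Credit balances and multipliers are familiar state variables for dynamic contracts (DeMarzo & Fishman, 2007; Marcet & Marimon, 2019). Bollini et al. (2024) compute history-dependent contracts for a known, exactly optimizing agent. Our exploration step borrows the inverse-count bonus of Ménard et al. (2021).

**Our contributions**

1. In every finite-horizon MDP, a debt contract is optimal among all history-dependent randomized payments (Theorem 1).
2. Every stationary point in the space of history-dependent payments is a global maximizer (Theorem 2).
3. A near-optimal contract can be learned with no dependence on the number of actions, the follower's reward or its temperature (Theorem 3). The result extends to discounted MDPs. To our knowledge, this is the first such guarantee for a far-sighted follower.
4. Linear dependence on the number of states is necessary, and no action-free bound holds for reward learning (Theorem 4).

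## 2 Preliminaries and Problem Formulation

**Notations** We write $z_+=\max(z,0)$. For policies $\nu$ and $\pi$, the symbol $\nu/\pi$ denotes their likelihood ratio along a path. We set $\mathrm{KL}(\nu\|\pi)=\mathbb E_\nu\log(\nu/\pi)$ and $\|f\|_\pi=(\mathbb E_\pi f^2)^{1/2}$. The notation $\tilde O$ hides only absolute constants and logarithms of $|S|$, $H$, $1/\epsilon$ and $1/\delta$.

The finite state space is a disjoint union $S=S_1\cup\dots\cup S_H$, where $S_1=\{s_1\}$. There is also a terminal stage $S_{H+1}=\{\bot\}$. Each $s\in S_t$ has a finite action set, and $P(\cdot|s,a)$ is a distribution on $S_{t+1}$. A random initial state is modeled by a first stage with one action.

**The leader (P1)'s objective** P1 receives $R_1(s,a)\in[0,1]$ when the follower (P2) takes $a$ in $s$. Let $R=\sum_tR_1(s_t,a_t)$.

**Incentives as contracts** A *contract* $x$ pays $x_t=x(h_t,a_t)\ge0$ when P2 takes $a_t$ after the history $h_t$. It may then draw a public signal $\omega_t$ from a finite set, with a law depending on $(h_t,a_t)$ and independently of the transition. The next history is $h_{t+1}=(h_t,a_t,\omega_t,s_{t+1})$. Let $X=\sum_tx_t$.

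P2 has an arbitrary real reward $\bar R_2$ and a temperature $\tau>0$. Its *response* $\pi_x$ is the history-dependent policy that maximizes
$$\mathbb E_\pi\sum_{t=1}^H\big[\bar R_2(s_t,a_t)+x_t-\tau\log\pi(a_t|h_t)\big].$$

**Problem 1** (Incentive design). *Let $J(x)=\mathbb E_{\pi_x}[R-X]$ and $J^\star=\sup_xJ(x)$. P1 knows $P$ and $R_1$, but not $\bar R_2$ or $\tau$. In each episode it announces a contract and observes one trajectory of the response. It seeks an $\epsilon$-optimal contract, that is, one with $J(x)\ge J^\star-\epsilon$.*

Let $\pi^0$ be the response to zero payments. It is Markov and has full support. The function $\tau\log\pi^0$ is a potential-based shaping of $\bar R_2$ (Ng et al., 1999). Hence P2's objective is $\mathbb E_\pi X-\tau\mathrm{KL}(\pi\|\pi^0)$ up to a constant.

The soft Bellman equations (Nachum et al., 2017), with $W(h_{H+1})=0$, are
$$
\begin{aligned}
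Q(h_t,a)&=x(h_t,a)+\mathbb E[W(h_{t+1})\mid h_t,a],\\
W(h_t)&=\tau\log\sum_a\pi^0(a|s_t)e^{Q(h_t,a)/\tau},\\
\pi_x(a|h_t)&=\pi^0(a|s_t)e^{(Q(h_t,a)-W(h_t))/\tau}.
\end{aligned}\tag{1}
$$
We call $W_x=W(h_1)$ the *rent*. It satisfies
$$W_x=\max_\nu\{\mathbb E_\nu X-\tau\mathrm{KL}(\nu\|\pi^0)\}\ge0.\tag{2}$$
Taking logarithms in the last line of (1) and telescoping gives, for every policy $\nu$,
$$\mathbb E_\nu X=W_x+\tau\,\mathbb E_\nu\log(\pi_x/\pi^0).\tag{3}$$

To compare two contracts, we draw the signals of both, conditionally independently. By (1), each response ignores the other contract's signals.

## 3 Globally Optimal Incentive Design via Debt Contracts

Our upper bounds all rest on one certificate. It bounds the gap to the global optimum using only the response to the current contract.

**Lemma 1.** *Fix a contract $x$ with response $\pi$, and a function $Y\ge0$ of $h_{H+1}$. Suppose that*

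*(C1) $R-X+Y=m+\sum_t\xi_t$, where $m$ is a constant and $\xi_t$ is a function of $h_{t+1}$ with $\mathbb E[\xi_t|h_t,a_t]=0$.*

*Then $J(x)=m-\mathbb E_\pi Y$ and*
$$J^\star-J(x)\le W_x+\mathbb E_\pi Y.\tag{4}$$

*Further, let $y_0=\tau$ and let $y_t\ge0$ be a function of $(h_t,a_t)$ for $1\le t\le H$. Put $g_t=\mathbb E_\pi[y_t|h_t]$ and $g_{H+1}=Y$. Suppose that*

*(C2) $x_ty_t=0$ for $1\le t\le H$, and*

*(C3) $g_t\ge y_{t-1}$ for $1\le t\le H+1$.*

*Then*
$$J^\star-J(x)\le2\Big(\sum_{t=1}^{H+1}\big\|\sqrt{g_t}-\sqrt{y_{t-1}}\big\|_\pi\Big)^2.\tag{5}$$

*Proof.* By (C1), $R-X+Y$ has mean $m$ under every policy. This gives the formula for $J(x)$. Let $x'$ be any contract, with response $\pi'$. Applying (3) to both contracts with $\nu=\pi'$ gives
$$J(x')=m-\mathbb E_{\pi'}Y+W_x-W_{x'}-\tau\mathrm{KL}(\pi'\|\pi).\tag{6}$$
Hence $J(x')\le m+W_x$, which proves (4).

Let $\lambda_t=y_t/g_t$ if $g_t>0$, and $\lambda_t=1$ otherwise. Since $\pi$ has full support, $y_t=g_t\lambda_t$ in both cases. Define the policy $\nu(a_t|h_t)=\pi(a_t|h_t)\lambda_t$. By (C3) and induction from $y_0>0$, every $y_t$ is positive $\nu$-almost surely. So $\mathbb E_\nu X=0$ by (C2).

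Put $\Lambda=\pi'/\pi$ and $Z_0=\tau\,\nu/\pi$. Since $\mathbb E_\nu X'\ge0$, identity (3) gives $W_x-W_{x'}\le\tau\mathbb E_\nu\log\Lambda$. Then (6) yields
$$J(x')-J(x)\le\mathbb E_\pi[Y-Y\Lambda+Z_0\log\Lambda].\tag{7}$$

Let $Z_t=y_t\prod_{i>t}\lambda_i$ for $0\le t\le H$, and let $Z_{H+1}=Y$. For $1\le t\le H+1$,
$$Z_t=g_t\prod_{i\ge t}\lambda_i\ \ge\ y_{t-1}\prod_{i\ge t}\lambda_i=Z_{t-1}.$$
The product has conditional mean one given $h_t$. Therefore
$$\|\sqrt{Z_t}-\sqrt{Z_{t-1}}\|_\pi=\|\sqrt{g_t}-\sqrt{y_{t-1}}\|_\pi.$$

By the triangle inequality, it remains to bound the integrand in (7) by $2(\sqrt Y-\sqrt{Z_0})^2$. This is immediate if $Z_0=0$. Otherwise write $Y=Z_0(1+v)^2$ with $v\ge0$. The maximum over $\Lambda>0$ is $Z_0[2v+v^2-2\log(1+v)]\le2Z_0v^2$. $\square$

### 3.1 Characterizing the optimum: The case with known P2's reward

**Definition 1** (Debt contract). *A schedule assigns to each state a continuous, strictly increasing, unbounded function $M_s:[0,\infty)\to[0,\infty)$, with $M_\bot(y)=y$. Put $M_{s,a}=\sum_{s'}P(s'|s,a)M_{s'}$. When P2 takes $a$ in $s$ while owing $m$, let $b=m-R_1(s,a)$.*

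- *If $b\le M_{s,a}(0)$, P1 pays $M_{s,a}(0)-b$ and sets $y=0$.*
- *Otherwise P1 pays nothing and sets $y=M_{s,a}^{-1}(b)$.*

*In the next state $s'$, the debt is $M_{s'}(y)$.*

The debt is only a bookkeeping device, and P2 never pays P1. Let $m_t$ be the debt at stage $t$, and let $Y=m_{H+1}$ be the unpaid balance. The rescheduling is fair:
$$\mathbb E[m_{t+1}|h_t,a_t]=m_t-R_1(s_t,a_t)+x_t.\tag{8}$$
Thus (C1) holds with $m=m_1$. Condition (C2) holds by construction.

**Theorem 1.** *There is a schedule such that, from every state $s$ with debt $M_s(y)$, the expected unpaid balance under P2's response is $y$. The debt contract with this schedule and initial debt $M_{s_1}(\tau)$ is optimal among all contracts, and*
$$J^\star=M_{s_1}(\tau)-\tau.$$

*Proof.* We construct $M_s$ by backward induction. Let $w_s(y)\ge0$ be the rent from state $s$ with debt $M_s(y)$. We maintain that $w_s$ is continuous and nonincreasing, and that $q_s(y)=ye^{w_s(y)/\tau}$ is strictly increasing. Both properties hold at $\bot$.

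Fix $s$, and suppose that the later stages have been constructed. Let $x_a(m)$ and $y_a(m)$ be the values that Definition 1 assigns to action $a$. Both are continuous, $x_a$ is nonincreasing, and $y_a$ is nondecreasing.

By induction, the expected unpaid balance after $a$ is $y_a(m)$. By (1) and $x_ay_a=0$, the expected unpaid balance at $s$ is $F(m)/G(m)$, where
$$F(m)=\sum_a\pi^0(a|s)\prod_{s'}q_{s'}(y_a(m))^{P(s'|s,a)},$$
$$G(m)=\sum_a\pi^0(a|s)\exp\Big(\frac{x_a(m)+\sum_{s'}P(s'|s,a)w_{s'}(y_a(m))}{\tau}\Big).$$

Let $m_0=\min_a[R_1(s,a)+M_{s,a}(0)]$. On $[m_0,\infty)$, the function $F$ is continuous, strictly increasing and unbounded, and $F(m_0)=0$. The function $G$ is continuous, positive and nonincreasing. Hence $F/G$ is an increasing homeomorphism from $[m_0,\infty)$ onto $[0,\infty)$. Let $M_s$ be its inverse. Then $e^{w_s/\tau}=G\circ M_s$ and $q_s=F\circ M_s$, which completes the induction.

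From the initial debt $M_{s_1}(\tau)$ we have $g_t=y_{t-1}$ for all $t$. The right side of (5) therefore vanishes, and $\mathbb E_\pi Y=\tau$. $\square$

P2's reward thus enters the optimal contract only through one increasing function per state, however many actions there are.

Now view a contract without signals as a nonnegative vector, indexed by the possible pairs $(h,a)$. Call it *stationary* if $\partial J/\partial x(h,a)\le0$ for every pair, with equality whenever $x(h,a)>0$. These are the fixed points of projected gradient ascent.

**Theorem 2.** *Every stationary contract is globally optimal. In particular, $x=0$ is optimal if $\tau\ge H^2$.*

*Proof.* Let $\pi=\pi_x$, and define
$$\mathcal Af=\sum_t\big(\mathbb E_\pi[f|h_t,a_t]-\mathbb E_\pi[f|h_t]\big).$$
This operator is self-adjoint in $L^2(\pi)$. Let $I$ be the indicator that the path contains a given stage-$t$ pair $(h,a)$. Differentiating (1) shows that the log-probability of the path has derivative $\mathcal AI/\tau$ with respect to $x(h,a)$.

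Put $f=R-X$, $Y=\tau-\mathcal Af$ and $y_t=\mathbb E_\pi[Y|h_t,a_t]$. Then
$$\frac{\partial J}{\partial x(h,a)}=\frac{\mathbb E_\pi[f\,\mathcal AI]}{\tau}-\mathbb E_\pi I=-\frac{\Pr_\pi(h,a)\,y_t(h,a)}{\tau}.$$
Stationarity therefore says that $y_t\ge0$ and that (C2) holds. By the definition of $\mathcal A$, we have $Y=y_H$ and $g_t=y_{t-1}$. Finally,
$$f+Y=\tau+\mathbb E_\pi f+\sum_t\big(\mathbb E_\pi[f|h_{t+1}]-\mathbb E_\pi[f|h_t,a_t]\big),$$
which is (C1). Lemma 1 gives $J(x)=J^\star$.

At $x=0$, each of the $H$ terms of $\mathcal Af$ is at most $H$. So $x=0$ is stationary when $\tau\ge H^2$. $\square$

### 3.2 Learning the schedule: The case with unknown P2's reward and temperature

The condition that defines the schedule involves only the mean of a scalar that P1 observes. P1 can therefore find the schedule by bisection, one stage at a time.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$. For all finite action sets, every $\bar R_2$ and every $\tau>0$, Algorithm 1 returns an $\epsilon$-optimal contract with probability at least $1-\delta$. It uses*
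$$\tilde O\big(H^8|S|\,\epsilon^{-3/2}+H^4\epsilon^{-5/2}\big)$$
*episodes and pays $\tilde O(H)$ per episode on average. If $\tau$ is known, the second term is not needed.*

*Proof.* See Appendix A.1. $\square$

The algorithm uses a discrete version of Definition 1. Set
$$k=\lceil10H/\sqrt\epsilon\,\rceil,\qquad v_j=(j/k)^2,\qquad N_t=k(H+2t).$$
A *table* lists, for each $s\in S_t$, debts $0=M_s(0)<M_s(1)<\dots<M_s(N_t)$, with $M_\bot(j)=v_j$. The averages $M_{s,a}$ are defined as before. At debt $m$, the *table contract* treats action $a$ as follows.

1. Pay $(R_1(s,a)-m)_+$, and put $b=(m-R_1(s,a))_+$.
2. Find the *level* $j$ with $M_{s,a}(j)\le b<M_{s,a}(j+1)$, and set $y_t=y_a(m)=v_j$.
3. Draw a signal $j'\in\{j,j+1\}$ with $\mathbb E\,M_{s,a}(j')=b$. In the next state $s'$, the debt is $M_{s'}(j')$.

This contract satisfies (8). It therefore satisfies (C1) with $Y=m_{H+1}$. It also satisfies (C2) and $0\le X\le H$.

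The remaining parameters are as follows, where $C$ is a large absolute constant:
$$
\begin{gathered}
N=N_{H+1},\qquad U=25H^2,\qquad U_t=(H+2t+1)^2+H,\\
u_t(j)=v_{j+2(H+1-t)}+H+1-t,\qquad \zeta_t=k^{-6}(N+1)^{t-H-1},\\
L=\lceil\log_2(U/\zeta_1)\rceil,\qquad \ell=C\log(|S|k/\delta),\\
K_t=\lceil48LUNk^2\ell^2|S_t|\rceil,\qquad B_t=HK_t/|S_t|.
\end{gathered}
$$

**Algorithm 1** Adaptive incentive design with unknown reward and temperature

---

For $t=H,\dots,1$:

1. Give each pair $(s,j)$, with $s\in S_t$ and $1\le j\le N_t$, the interval $[0,U_t]$.
2. Repeat the following *round* $L$ times.
   - **Set.** Let the test debt $m_{s,j}$ be the midpoint of the pair's interval plus $j\zeta_t$. Reset the visit counts $n(s)$ to zero.
   - **Sample.** Run $K_t$ episodes. In each, announce a contract that pays nothing before stage $t$. At $s\in S_t$ it pays a bonus $B_t/(1+n(s))$, whatever the action. It also starts the table contract with debt $m_{s,j}$, where $j=1+(n(s)\bmod N_t)$. For the state reached, record $y_t$ as a sample of $(s,j)$ and increase $n(s)$.
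   - **Test.** If a pair has $n$ samples with mean $\hat g$ (zero if $n=0$), its *score* is $\sqrt{\hat g}-\sqrt{2U\ell/(1+n)}$. The pair *passes* if its score is at least $(j+2)/k$ or if $m_{s,j}\ge u_t(j)$.
   - **Halve.** Keep the lower half of the interval of $(s,j)$ if some $(s,j')$ with $j'\ge j$ and the same interval passes. Otherwise keep the upper half.
3. Set $M_s(j)$ to the left endpoint of the final interval plus $j\zeta_t$.

The *candidates* are the zero contract and the table contracts with initial debts $M_{s_1}(j)$, for $1\le j\le N_1$. Run each for $\lceil8H^2\ell/\epsilon^2\rceil$ episodes. Return the one with the largest average of $R-X$.

---

The bonus induces P2 to visit the states that P1 has sampled least. The algorithm reads $R_1(s,a)$ and $P(\cdot|s,a)$ only at actions that P2 takes. Its number of arithmetic operations is therefore polynomial in $|S|$, $H$, $1/\epsilon$ and $\log(1/\delta)$.

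**Corollary 1.** *Consider an infinite-horizon MDP with bounded contracts, in which rewards, payments and entropy are discounted by $\gamma<1$. An $\epsilon$-optimal contract can be learned with probability $1-\delta$ from*
$$\tilde O\big(|S|(1-\gamma)^{-9}\epsilon^{-3/2}+(1-\gamma)^{-4}\epsilon^{-5/2}\big)$$
*trajectories, where $\tilde O$ also hides logarithms of $1/(1-\gamma)$.*

*Proof.* See Appendix A.2. $\square$

## 4 Learning incentives versus learning rewards

The next theorem shows which features of Theorem 3 cannot be improved or carried over.

**Theorem 4.** *Consider algorithms that know $P$, $R_1$ and $\tau$, use $T$ episodes with arbitrary adaptive contracts, and succeed with probability at least $3/4$ on every instance.*

*(a) For small $\epsilon$, finding an $\epsilon$-optimal contract requires $T=\Omega(|S|/\epsilon)$, even with $H=2$ and two actions.*

*(b) With one state, $H=1$, $d+1$ actions and $\bar R_2\in[-1,0]$, each of the following tasks requires $T=\Omega(\sqrt d)$:*

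- *estimating $\bar R_2$, up to an additive constant, with uniform error at most $1/10$;*
- *maximizing $\mathbb E_{\pi_x}R-\|x\|_1$ over $x\ge0$ to within $1/20$.*

*Proof.* See Appendix A.3. $\square$

On the instances of part (b), Algorithm 1 solves Problem 1 to any fixed accuracy in a number of episodes that does not grow with $d$.

## 5 An Example

Consider $H$ stages with one state each and actions $a\in\{0,1\}$. Let $R_1(s,a)=a$, $\bar R_2=0$ and $\tau=1$.

If payments depend only on the state and action, the problem splits into $H$ one-stage problems. By Theorem 2, paying nothing is optimal in each. P1 then earns $H/2$.

Transitions here are deterministic, so the contract of Theorem 1 has $X=(R-m)_+$ and $Y=(m-R)_+$. The response weights each path by $e^X$. The condition $\mathbb E_\pi Y=1$ becomes
$$\mathbb E_{\pi^0}(m-R)_+=\mathbb E_{\pi^0}e^{(R-m)_+}.$$
It follows that $m\ge e^{-m}((1+e)/2)^H$. Since $m=J^\star+1\le H+1$,
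$$J^\star\ge0.62H-\log(H+1)-1.$$
One scalar of memory thus gains an amount linear in $H$, although no state-action payment gains anything.

## 6 Conclusion

Against an entropy-regularized follower, the optimal history-dependent incentive is a debt contract, and the leader's objective has no suboptimal stationary point. The contract can be learned from one observed scalar per episode, at a cost independent of the action sets and of the follower's parameters.

Several questions remain. Our bounds match in $|S|$ up to logarithms but not in $\epsilon$, and we have not optimized the power of $H$. Fair rescheduling uses the transition kernel, so the method does not cover unknown dynamics. Theorem 2 also makes no claim about payments restricted to be Markov.

## A Derivations and Proofs

### A.1 Proof of Theorem 3

Fix the tables of the stages after $t$. From $s\in S_t$ with debt $m$, the table contract then determines a rent $W_s(m)$ and an action distribution $\pi(\cdot|s,m)$. Put
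$$g_s(m)=\sum_a\pi(a|s,m)\,y_a(m).$$
We prove three lemmas. The first holds whatever the samples are.

**Lemma 2.** *For every $t\le H$ and $s\in S_t$:*

*(a) All test debts and table entries at stage $t$ lie in $[0,U_t+1]$. On this interval the table contract is well defined, and $y_a(m)\le m\le U$. If $j\le N_t$ and $m\ge u_t(j)$, then $y_a(m)\ge v_{j+2}$ for all $a$.*

*(b) Consecutive entries of $M_s$ increase by at least $\zeta_t$, and $v_j\le M_s(j)\le u_t(j)$.*

*(c) For $j\ge1$, the entry $M_s(j)$ is a test debt at which $(s,j)$ did not pass. Within distance $\zeta_{t+1}$ of it there is a debt $m^+_{s,j}\in[0,U_t+1]$ that either is at least $u_t(j)$ or received a score of at least $(j+2)/k$.*

*Proof.* Part (b) holds at stage $H+1$. Assume it at stage $t+1$.

Since $N_t\zeta_t\le1$, the debts lie in the stated interval. The level is well defined because
$$M_{s,a}(N_{t+1})\ge(H+2t+2)^2>U_t+1.$$
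Also $(H+2t+2)^2\le U$. At level $j$ we have $v_j\le M_{s,a}(j)\le m$. Finally, $u_t(j)=u_{t+1}(j+2)+1$, so $m\ge u_t(j)$ implies $b\ge M_{s,a}(j+2)$. This proves (a).

After each round, two intervals of the same state are equal or have disjoint interiors. The halving rule never moves the interval of $j+1$ to the left of that of $j$. The offsets $j\zeta_t$ therefore give the required gaps.

Consider the final right endpoint of $(s,j)$. If it is $U_t$, take $m^+_{s,j}=U_t$. This is at least $u_t(j)$ because $2H\le k$. Otherwise the endpoint is a midpoint $z$ at which some $j'\ge j$ passed, and we take $m^+_{s,j}=z+j'\zeta_t$. The final interval has length at most $\zeta_t$. In both cases,
$$|m^+_{s,j}-M_s(j)|\le(N+1)\zeta_t=\zeta_{t+1}.$$

Samples at debt $m$ are at most $m$, and $u_t(j)\ge v_{j+2}$. Hence $m^+_{s,j}\ge v_{j+2}$, and so
$$M_s(j)\ge v_{j+2}-\zeta_{t+1}\ge v_j>j\zeta_t.$$
Thus the final left endpoint is not zero. It is therefore a midpoint at which the upper half was kept. The pair did not pass at $M_s(j)$, which also gives $M_s(j)<u_t(j)$. $\square$

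**Lemma 3.** *With probability at least $1-\delta/2$, there is a function $e:S\to[0,\infty)$ with the following two properties.*

*(a) For all $s$ and $j\ge1$,*
$$\sqrt{g_s(M_s(j))}\le\frac{j+2}{k}+e(s),\qquad \sqrt{g_s(m^+_{s,j})}\ge\frac{j+2}{k}.$$

*(b) For all $t$ and every policy $\pi$ with $\tau\mathrm{KL}(\pi\|\pi^0)\le H$, we have $\|e(s_t)\|_\pi\le1/k$.*

*Proof.* Fix a round at stage $t$, and condition on all earlier rounds.

*Concentration.* The bonus at $s$ does not depend on the action, so it does not affect P2's choice there. We may therefore regard the samples of $(s,j)$ as a prefix of an i.i.d. sequence in $[0,U]$ with mean $g=g_s(m_{s,j})$.

The binary relative entropy of $p$ and $q$ is at least $(\sqrt p-\sqrt q)^2$. For a prefix of fixed length $n\ge1$, the Chernoff bound then gives
$$\Pr\big(|\sqrt{\hat g}-\sqrt g|>\sqrt{U\ell/n}\big)\le2e^{-\ell}.$$
Exclude these events for all pairs and all $n\le K_t$. Then $|\sqrt{\hat g}-\sqrt g|\le\sqrt{2U\ell/(1+n)}$, and this also holds for $n=0$.

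Let $w(s)=1/(1+n(s))$ at the end of the round. Because the levels are sampled cyclically, $1+n\ge(1+n(s))/N$. Hence
$$\text{score}\le\sqrt g\le\text{score}+\sqrt{8UN\ell\,w(s)}.\tag{9}$$

*Exploration.* Let $w_i(s)\ge w(s)$ be the value of $1/(1+n(s))$ before episode $i$, and let $\sigma_i$ be P2's response in that episode. The total payment lies between $B_tw_i(s_t)$ and $B_tw_i(s_t)+H$. For any $\pi$ as in (b), equation (2) gives
$$B_t\,\mathbb E_{\sigma_i}w_i(s_t)+H\ \ge\ B_t\,\mathbb E_\pi w(s_t)-H.\tag{10}$$

The realized values of $w_i(s_t)$ sum to at most $|S_t|(1+\log K_t)\le|S_t|\ell$. For adapted variables $\eta_i\in[0,1]$, the process $\exp\sum_i(\frac12\mathbb E[\eta_i|\text{past}]-\eta_i)$ is a supermartingale, because $e^{-\eta}\le1-\eta/2$. So, except with probability $e^{-\ell}$,
$$\sum_i\mathbb E_{\sigma_i}w_i(s_t)\le2|S_t|\ell+2\ell.$$
Summing (10) now gives, simultaneously for all such $\pi$,
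$$\mathbb E_\pi w(s_t)\le6|S_t|\ell/K_t.\tag{11}$$

*Combining the rounds.* The number of excluded events is at most $\ell^2$ times a fixed polynomial in $|S|$ and $k$. For large $C$, their total probability is at most $\delta/2$, and the inequality $1+\log K_t\le\ell$ used above holds.

Define $e(s)^2=8UN\ell\sum w(s)$, where the sum runs over the $L$ rounds. Part (a) follows from (9) and Lemma 2(a),(c). Part (b) follows from (11) and the choice of $K_t$. $\square$

**Lemma 4.** *For $s\in S_t$, the function $W_s$ is 1-Lipschitz on $[0,U_t+1]$. If $\tau\ge k^{-3}$ and $m,m'$ in this interval satisfy $|m-m'|\le\zeta_{t+1}$, then $\sqrt{g_s(m)}\le\sqrt{g_s(m')}+2/k$.*

*Proof.* We use backward induction. The $Q$-value of $a$ is
$$(R_1(s,a)-m)_++\phi_a\big((m-R_1(s,a))_+\big).$$
Here $\phi_a$ linearly interpolates the values $\sum_{s'}P(s'|s,a)W_{s'}(M_{s'}(j))$ at the knots $M_{s,a}(j)$. Each $M_{s'}$ is increasing and each $W_{s'}$ is 1-Lipschitz, so $\phi_a$ is 1-Lipschitz. The two terms vary on disjoint ranges of $m$. Thus the $Q$-value is 1-Lipschitz, and by (1) so is $W_s$.

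By (1) again, $\pi(a|s,m)\le e^{2k^{-3}}\pi(a|s,m')$. The knots are at least $\zeta_{t+1}$ apart, so the levels of $a$ at $m$ and $m'$ differ by at most one. Minkowski's inequality gives
$$\sqrt{g_s(m)}\le e^{k^{-3}}\big(\sqrt{g_s(m')}+1/k\big)\le\sqrt{g_s(m')}+\frac1k+\frac{2(5H+1)}{k^3}.$$
The last term is at most $1/k$. $\square$

*Proof of Theorem 3.* We show that, on the event of Lemma 3, some candidate is $\epsilon/2$-optimal. If $\tau\ge H^2$, the zero contract is optimal by Theorem 2. Otherwise let $j_0=\lceil k\sqrt\tau\rceil\le N_1$. Let $x$ be the table contract with initial debt $M_{s_1}(j_0)$, and let $\pi$ be its response.

By (2), $\tau\mathrm{KL}(\pi\|\pi^0)=\mathbb E_\pi X-W_x\le H$. Hence Lemma 3(b) applies to $\pi$.

At each stage $t\le H+1$, the debt is $M_{s_t}(j)$ for an index $j$ with
$$\sqrt{y_{t-1}}\le j/k\le\sqrt{y_{t-1}}+1/k.$$
If $j=0$, then $g_t=y_{t-1}=0$. Together with Lemma 3(a), this gives
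$$\sqrt{g_t}\le\sqrt{y_{t-1}}+3/k+e(s_t)\quad(t\le H),\qquad 0\le\sqrt Y-\sqrt{y_H}\le1/k.\tag{12}$$

*Case 1: $\tau\ge k^{-3}$.* For $j\ge1$, Lemmas 3(a) and 4 give
$$\sqrt{g_s(M_s(j))}\ge\sqrt{g_s(m^+_{s,j})}-2/k\ge j/k.$$
Thus (C3) holds. By (5) and (12),
$$J^\star-J(x)\le2(4H+1)^2/k^2\le50H^2/k^2\le\epsilon/2.$$

*Case 2: $\tau<k^{-3}$.* We use (4). Since $\mathbb E_\pi y_t=\mathbb E_\pi g_t$, inequality (12) implies $\|\sqrt{y_t}\|_\pi\le\|\sqrt{y_{t-1}}\|_\pi+4/k$. Also $\sqrt{y_0}\le1/k$. Hence
$$\mathbb E_\pi Y\le(4H+2)^2/k^2\le36H^2/k^2.$$

We claim that $W_s(M_s(j))\le5(H+1-t)/k^2$ for $s\in S_t$ and $j\ge1$. This holds at $\bot$. For the induction step, consider the debt $m^+=m^+_{s,j}$. We have $g_s(m^+)\ge k^{-2}$ and $y_a\le U\le k^2$. So the actions of level at least one have total probability at least $k^{-4}$.

These actions receive no payment and lead to an index $j'\ge1$. By induction, their $Q$-values are at most $5(H-t)/k^2$. The last line of (1) then gives
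$$W_s(m^+)\le5(H-t)/k^2+4\tau\log k\le5(H-t)/k^2+4/k^2.$$
By Lemma 4, moving from $m^+$ to $M_s(j)$ adds at most $\zeta_{t+1}\le k^{-2}$. This proves the claim. Now (4) gives $J^\star-J(x)\le41H^2/k^2\le\epsilon/2$.

*Selection and cost.* Every candidate has $R-X\in[0,H]$. By Hoeffding's inequality, all the empirical averages are within $\epsilon/4$ of their means, except with probability $2(N_1+1)e^{-\ell}\le\delta/2$. The returned contract is therefore $\epsilon$-optimal. If $\tau$ is known, the candidate identified above can be returned directly.

Since $L=\tilde O(H)$ and $N\le5Hk$, the rounds use
$$L\sum_tK_t=\tilde O(H^5k^3|S|)=\tilde O(H^8|S|\epsilon^{-3/2})$$
episodes. The selection uses $\tilde O(H^3k\epsilon^{-2})=\tilde O(H^4\epsilon^{-5/2})$ episodes. The bonuses in a round total at most $B_t|S_t|\ell=HK_t\ell$, and the other payments are at most $H$ per episode. $\square$

### A.2 Proof of Corollary 1

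*Proof.* Let
$$H_0=\Big\lceil\frac1{1-\gamma}\log\frac2{\epsilon(1-\gamma)}\Big\rceil.$$
Build a finite-horizon MDP from one initial stage and $H_0$ copies of $S$. After each action in a copy, the process stops with probability $1-\gamma$. It then passes through states with one action and zero reward. In the last copy, add P2's discounted continuation value under zero payments to $\bar R_2$.

A contract in this MDP defines a discounted contract. Replace any payment made after stopping by its expectation, paid with the preceding action, and pay nothing after step $H_0$. P2's first $H_0$ decisions are unchanged. P1 can therefore simulate episodes of the finite MDP by drawing the stopping time privately. Since $R_1\ge0$, the discounted payoff is at least the finite-horizon payoff.

Conversely, take a bounded discounted contract. Replace its payments after step $H_0$ by one payment at step $H_0$, equal to the discounted expected continuation rent. By the discounted form of (2), this amount is nonnegative and at most the expected payments that it replaces. P2's first $H_0$ decisions are again unchanged.

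The finite-horizon optimum is thus at least the discounted optimum minus $\gamma^{H_0}/(1-\gamma)\le\epsilon/2$. Apply Theorem 3 with accuracy $\epsilon/2$, horizon $H_0+1$ and $O(H_0|S|)$ states. $\square$

### A.3 Proof of Theorem 4

*Proof of (a).* The first stage moves uniformly to one of $n$ states. Each of these has actions $a\in\{0,1\}$. Set $\tau=1/4$, $R_1(s,a)=a$ and $\bar R_2(s,a)=a\theta_s/4$, where $\theta_s=-2\pm\alpha$.

Let $\sigma$ be the logistic function, and put $f_\theta(p)=(1-p)\sigma(\theta+4p)$. Suppose that P1 offers payments $(x_0,x_1)$ at a state, and let $p$ be $x_1-x_0$ clipped to $[0,1]$. P1's payoff there is at most $f_\theta(p)$, with equality for the payments $(0,p)$.

The maximizer $p_\theta$ solves $4(1-p)=1+e^{\theta+4p}$. At $\theta=-2$ it equals $1/2$ and has derivative $-1/8$. Since $(\log f_\theta)''\le-1$, for $\theta$ near $-2$ we have
$$f_\theta(p_\theta)-f_\theta(p)\ge f_\theta(p_\theta)(p-p_\theta)^2/4.$$
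So there is $c>0$ such that, for small $\alpha$, the losses of any $p$ under the two signs sum to at least $c\alpha^2$. The same holds for random $p$.

Given the returned contract, guess at each state the sign under which its loss is smaller. A wrong guess implies a loss of at least $c\alpha^2/2$ at that state. Choose $\alpha^2=20\epsilon/c$. An $\epsilon$-optimal contract then yields at most $n/10$ wrong guesses. The expected fraction of wrong guesses is therefore at most $0.35$.

On the other hand, each state is visited $T/n$ times in expectation. Flipping its sign contributes relative entropy at most $\alpha^2/2$ per visit, whatever the payments. Under uniformly random signs, Pinsker's inequality shows that each guess is wrong with probability at least $\frac12\big(1-\alpha\sqrt{T/(4n)}\big)$. Hence $T\ge0.36\,n/\alpha^2=\Omega(n/\epsilon)$. $\square$

*Proof of (b).* Let the actions be $0,\dots,d$, and let $\tau=1/(2\log d)$. Action $0$ gives both players zero. In the reference instance, every other action has $R_1=1$ and $\bar R_2=-1$. Instance $i\in\{1,\dots,d\}$ raises $\bar R_2(i)$ to $-3/4$. P2 chooses $a$ with probability proportional to the weight $d^{2(\bar R_2(a)+x(a))}$.

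Fix any payments, and let $p_i$ be the probability of action $i$ in the reference instance. The response in instance $i$ is within total variation $\sqrt d\,p_i$ of the reference response. Couple the two runs until they first differ, and average over $i$. Since $\sum_ip_i\le1$ in every episode, the transcripts are within average total variation $T/\sqrt d$. Any rule therefore identifies $i$ with average probability at most $1/d+T/\sqrt d$.

It remains to show that both tasks identify $i$. A reward estimate with error at most $1/10$ does so, because the gap is $1/4$.

For the second task, paying $7/8$ on action $i$ alone earns at least $1/8-d^{-1/4}$. For large $d$, a $1/20$-optimal $x$ thus earns more than $1/16$, which forces $\|x\|_1\le15/16$. The function $z\mapsto d^{2z}-1$ is superadditive on $[0,\infty)$. So the actions other than $0$ and $i$ have total weight at most $d^{-1}+d^{-1/8}$.

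If $x(i)\le1/2$, then action $i$ has weight at most $d^{-1/2}$. Action $0$ has weight at least one, so the payoff would be below $1/16$ for large $d$. Therefore $x(i)>1/2$. Since $\|x\|_1<1$, no other action has this property, and $x$ identifies $i$. $\square$
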